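# On the Cost of Incomparability in the Inverse Problem for Preference-Based Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

The inverse problem for preference-based reductions asks whether some preference over arguments makes a given labelling complete. For total preferences, it is known to be polynomial under the four standard reductions. We ask how the answer depends on the kind of preference that the reasoner may hold. We consider every class of finite preorders that is closed under deleting elements, adding tied copies and adding a least element.

Under attack removal, the problem is easy for the class of all preorders, but NP-hard for **every** other such class that contains two incomparable chains of every length. This condition is sharp: each class that fails it lies inside a proper class with a polynomial problem. If P ≠ NP, it follows that total preorders and all preorders are the only tractable classes that are also closed under breaking ties. Under attack reflection, total preorders, semiorders, interval orders and all preorders give four different cycle criteria. Under the other two reductions, the class makes no difference.

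## 1 Introduction

Abstract argumentation (Dung, 1995) evaluates arguments by looking at the attacks between them. Two reasoners who agree on the attacks may still disagree on the outcome, because they rank the arguments differently. Preference-based frameworks model this through a *reduction*, which uses the preference to keep, delete or reverse each attack (Amgoud and Cayrol, 2002; Kaci et al., 2018).

Zaninotto et al. (2026) study the inverse direction. Given a framework and a labelling, they decide in polynomial time, for each of four reductions, whether some preference makes the labelling complete. Their preferences are total on each connected component. They give lower complexity as one reason for this choice, and remark that it does not affect their results in practice.

An observer often has reasons to assume another kind of preference. A reasoner who ignores small differences in strength holds a semiorder. One who prefers an argument only when two criteria agree holds a Pareto order. We therefore ask: *which assumptions on the shape of the preference keep the inverse problem tractable?*

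We study this question for all *preference models*, that is, nonempty classes of finite preorders closed under deleting elements, adding tied copies and adding a least element. Write $\mathbf{k}+\mathbf{k}$ for two mutually incomparable chains of $k$ elements each. Our contributions concern one labelling under the complete semantics.

1. **A boundary for attack removal (Reduction 4).** The problem is in NL for the model of all preorders. It is NP-hard for every other model that contains all the orders $\mathbf{k}+\mathbf{k}$. Every remaining model has a P-hard problem and is contained in a proper model with a polynomial one.
2. **A dichotomy.** Among models closed under breaking ties, Reduction 4 is polynomial for total preorders and for all preorders, and NP-hard otherwise.
3. **Criteria for the other reductions.** For Reduction 1 we characterise the positive instances for semiorders, interval orders and every model containing all $\mathbf{k}+\mathbf{k}$. For Reductions 2 and 3, all models agree.

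Section 2 fixes notation. Section 3 introduces preference models and treats the reductions in turn. Section 4 discusses earlier work and open questions, and Section 5 concludes.

## 2 Background

**Definition 1 (AAF).** An abstract argumentation framework is a pair $\mathcal F=(\mathcal A,\mathcal C)$ with $\mathcal A$ finite and nonempty, and $\mathcal C\subseteq\mathcal A\times\mathcal A$.

We write $Att(a)$ for the set of attackers of $a$. Two arguments, possibly equal, are *adjacent* if one attacks the other. A labelling $l=(I,O,U)$ partitions $\mathcal A$ into **in**, **out** and **undec** arguments. The restriction of $\mathcal F$ to $U$ is $\mathcal F_U$, and its components are taken with respect to adjacency.

**Definition 2 (Complete labelling; Caminada, 2006).** A labelling is complete if:

- every attacker of an **in** argument is **out**;
- every **out** argument has an **in** attacker;
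- every **undec** argument has an **undec** attacker and no **in** attacker.

A *preorder* $\preceq$ is a reflexive and transitive relation, here always on a finite nonempty set. We write $a\prec b$ if $a\preceq b$ and $b\not\preceq a$. Two elements are *tied* if both comparisons hold, and *incomparable* if neither does. We write $a\prec^h b$ if there is a chain $a=c_0\prec c_1\prec\dots\prec c_h=b$.

**Definition 3 (Reductions; Kaci et al., 2018).** For a preorder $\preceq$ on $\mathcal A$, let $\mathcal F^i_\preceq=(\mathcal A,\mathcal C_i)$, where

- $\mathcal C_4=\{(a,b)\in\mathcal C\mid a\not\prec b\}$;
- $\mathcal C_1=\mathcal C_4\cup\{(b,a)\mid(a,b)\in\mathcal C,\ a\prec b\}$;
- $\mathcal C_2=\mathcal C_4\cup\{(a,b)\in\mathcal C\mid(b,a)\notin\mathcal C\}$;
- $\mathcal C_3=\mathcal C_1\cup\mathcal C_2$.

The members of $\mathcal C_i$ are *defeats*. We say that $\preceq$ *explains* $l$ under Reduction $i$ if $l$ is complete in $\mathcal F^i_\preceq$.

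For total preorders, $a\not\prec b$ means $b\preceq a$, so these are the reductions used by Zaninotto et al. (2026).

**Example 1.** Take the attacks $(u,w),(w,v),(v,u),(u,a),(a,v)$, with $a$ labelled **in** and the other arguments **undec**. Under Reduction 4, both attacks involving $a$ must disappear, so $u\prec a\prec v$. The other three attacks must survive. A total preorder would therefore satisfy $v\preceq w\preceq u$, which is impossible. Leaving $w$ incomparable to the other arguments explains the labelling.

## 3 Studying Preference Models

We first introduce a notion that covers many kinds of preference at once. Given a preorder $Q$ and a map $g\colon Y\to Q$, the *pullback* of $Q$ orders $Y$ by $a\preceq b\iff g(a)\preceq g(b)$. Taking a pullback amounts to renaming elements, deleting some and adding tied copies of others.

**Definition 4 (Preference model).** A preference model is a nonempty class of finite preorders that is closed under pullbacks and under adding a new element strictly below all others.

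Every model contains the model $\mathsf{Tot}$ of total preorders and is contained in the model $\mathsf{All}$ of all preorders. We call a model *proper* if it differs from $\mathsf{All}$. The following classes are also models.

- $\mathsf{Semi}$ (semiorders): there is a real utility $\sigma$ with $a\prec b\iff\sigma(a)+1<\sigma(b)$.
- $\mathsf{Int}$ (interval orders): there are real intervals $[\lambda(a),\rho(a)]$ with $a\prec b\iff\rho(a)<\lambda(b)$.
- $\mathsf{Par}_d$ (Pareto orders): intersections of $d$ total preorders.
- $\mathsf{Wid}_d$ (width at most $d$): no $d+1$ elements are pairwise incomparable.
- $\mathsf{SP}$ (series-parallel orders): no four elements have $a\prec c$, $b\prec c$, $b\prec d$ as their only comparisons.

For a fixed model $\mathcal K$, we study the problem $\mathcal{EX}_i(\mathcal K)$:

> Given $\mathcal F$ and $l$, does some preorder on $\mathcal A$ that belongs to $\mathcal K$ explain $l$ under Reduction $i$?

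Comparisons between different components of $\mathcal F$ do not affect defeats. Hence the problem of Zaninotto et al. (2026), who allow ties, is $\mathcal{EX}_i(\mathsf{Tot})$.

Reductions 1, 2 and 3 preserve adjacency. For them, the following two conditions are necessary in every model.

- **(A)** Every argument adjacent to an **in** argument is **out**.
- **(B)** Every **out** argument is adjacent to an **in** argument.

### 3.1 Reduction 1: Four cycle criteria

**Definition 5 (Circuit).** A circuit is a cyclic sequence $v_0,\dots,v_{r-1}$ of distinct arguments in which consecutive arguments are adjacent. A step $(v_j,v_{j+1})$, with indices modulo $r$, is *forward* if it belongs to $\mathcal C$ and *backward* otherwise. If $r\le2$, all steps are required to be forward.

The first row of the next proposition is due to Zaninotto et al. (2026). We include it for comparison.

**Proposition 1.** *For each model below, $\mathcal{EX}_1(\mathcal K)$ has a positive answer if and only if (A) and (B) hold and every component of $\mathcal F_U$ contains a circuit of the stated kind.*

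| Model $\mathcal K$ | Circuit |
|---|---|
| $\mathsf{Tot}$ | all steps are forward |
| $\mathsf{Semi}$ | more steps are forward than backward |
| $\mathsf{Int}$ | some forward step is followed by a forward step (a self-attack counts) |
| any model containing every $\mathbf k+\mathbf k$ | any circuit |

*Proof.* By Definition 3, a forward step $(a,b)$ is a defeat exactly when $a\not\prec b$. A backward step $(a,b)$ is a defeat exactly when $b\prec a$. In particular, an argument defeats every adjacent argument strictly below it.

Suppose that $\preceq$ explains $l$. Every **undec** argument has an **undec** defeater, so each component of $\mathcal F_U$ contains a directed cycle of defeats. A cycle of length at most two involves no strict preference, and hence no backward step. The cycle is therefore a circuit, and we check its kind.

- In $\mathsf{Tot}$, the preference weakly decreases at every step and strictly decreases at backward steps. So there is no backward step.
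- In $\mathsf{Semi}$, the utility rises by at most $1$ at a forward step and falls by more than $1$ at a backward step. So forward steps are in the majority.
- In $\mathsf{Int}$, a backward step $(b,c)$ gives $\rho(c)<\lambda(b)\le\rho(b)$. If it follows a forward step $(a,b)$, then also $\rho(c)<\lambda(b)\le\rho(a)$. If every forward step were followed by a backward step, these inequalities would make $\rho$ decrease strictly around the circuit.

Conversely, choose a circuit of the stated kind in each component. We first order these circuits so that all their steps are defeats. If a circuit has no backward step, give its arguments the same position. Otherwise it has length at least three, and we proceed as follows.

- In $\mathsf{Semi}$, suppose there are $p$ forward and $q$ backward steps. Let the utility rise by $1$ at each forward step and fall by $p/q>1$ at each backward step.
- In $\mathsf{Int}$, let $(a,b)$ and $(b,c)$ be consecutive forward steps. Give the arguments from $c$ round to $a$ decreasing one-point intervals, and give $b$ an interval containing them all.
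- In the last case, one of the two directions of traversal has at least two forward steps. Use that direction and delete two such steps. Map the two remaining paths, each in descending order, to the two chains of $\mathbf k+\mathbf k$, where $k=|\mathcal A|$.

All the circuits can be placed on the same real line, or in the same $\mathbf k+\mathbf k$. This gives a member of $\mathcal K$ on their union.

Now add the other arguments one at a time, each as a new least element. Begin with the remaining **undec** arguments, in an order in which each is adjacent to an earlier one. Then add $I$, and then $O$. Every **undec** argument has an **undec** defeater, and by (B) every **out** argument has an **in** defeater. Together with (A), this makes $l$ complete. ∎

All four criteria can be tested in polynomial time. The first and last are cycle tests. The second asks for a negative cycle when forward steps weigh $-1$ and backward steps weigh $1$. The third asks for a self-attack, or for attacks $(a,b),(b,c)$ such that $a$ and $c$ are equal or connected in $\mathcal F_U-b$.

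**Example 2.** The criteria are distinct. Label every argument **undec**.

- The attacks $(a,b),(b,c),(a,c)$ separate $\mathsf{Semi}$ from $\mathsf{Tot}$.
- The attacks $(a,b),(b,d),(a,c),(c,d)$ separate $\mathsf{Int}$ from $\mathsf{Semi}$.
- The attacks $(a,c),(a,d),(b,c),(b,d)$ separate $\mathsf{All}$ from $\mathsf{Int}$.

### 3.2 Reductions 2 and 3: Independence of the model

**Proposition 2.** *For $i\in\{2,3\}$ and every model $\mathcal K$, the problems $\mathcal{EX}_i(\mathcal K)$ and $\mathcal{EX}_i(\mathsf{Tot})$ have the same positive instances.*

*Proof.* Suppose that some preorder explains $l$, so that (A) and (B) hold. Since $\mathsf{Tot}\subseteq\mathcal K$, it suffices to find a total explanation.

Under Reduction 2, every defeat is an attack. Together with (A), this makes $l$ complete in $\mathcal F$, so we can tie all arguments.

Under Reduction 3, use two levels. The lower level contains $O$ and the **undec** arguments with no **undec** attacker. The upper level contains the rest. By (B), each **out** argument has an **in** defeater.

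Let $u\in U$. If $u$ has an attacker $v\in U$, then either the attack is one-way or both arguments are on the upper level. In both cases the attack survives. If $u$ has no such attacker, then $u$ attacks some $v\in U$, because $l$ has an explanation and adjacency is preserved. Then $u\prec v$, and $v$ defeats $u$. With (A), this shows that $l$ is complete. ∎

### 3.3 Reduction 4: The role of two incomparable chains

Throughout this subsection, explanations are under Reduction 4. Let $B$ be the set of attacks with both ends in $I\cup U$ and at least one end in $I$, and let $B^+$ be its transitive closure. The *candidates* of $u\in U$ are the members of $Att(u)\cap U$. The candidates of $u\in O$ are the members of $Att(u)\cap I$. By Definition 2, a preorder explains $l$ exactly when:

- **(R1)** $a\prec b$ for every $(a,b)\in B$;
- **(R2)** every $u\in U\cup O$ has a candidate $v$ with $v\not\prec u$.

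**Proposition 3.** *$\mathcal{EX}_4(\mathsf{All})$ is in NL.*

*Proof.* The strict part of an explanation contains $B^+$. Thus $B$ must be acyclic, and each $u\in U\cup O$ must have a candidate $v$ with $(v,u)\notin B^+$. Conversely, if these conditions hold, then $B^+$ together with equality is an explanation. The conditions consist of non-reachability tests, and NL is closed under complement. ∎

Our lower bounds use a single gadget.

**Definition 6 (Escape).** Let $h\ge1$. In a preorder, $y$ *escapes* $m$ at depth $h$, written $y\rhd_h m$, if there are elements $x,t$ with
$$x\prec^h y,\qquad m\prec t,\qquad x\not\prec t.$$

Note that $y\rhd_h m$ implies $y\not\preceq m$.

Given an **in** argument $m$ and a nonempty set $Y$ of **in** arguments, the gadget $G_h(Y,m)$ adds an **undec** argument $t$ attacked by $m$. For each $y\in Y$ it also adds:

- two **undec** arguments $x_y,x'_y$ that attack each other;
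- the attack $(x_y,t)$;
- a directed path of $h$ attacks from $x_y$ to $y$, whose $h-1$ inner arguments are new and labelled **in**.

**Lemma 1.** *Start with a nonempty set $V$ of **in** arguments and attacks $E\subseteq V\times V$, and add any number of gadgets $G_h(Y,m)$ with $Y\cup\{m\}\subseteq V$. The resulting instance of $\mathcal{EX}_4(\mathcal K)$ is positive if and only if there are $Q\in\mathcal K$ and $g\colon V\to Q$ such that:*

1. *$g(a)\prec g(b)$ for all $(a,b)\in E$;*
2. *for each gadget $G_h(Y,m)$, some $y\in Y$ has $g(y)\rhd_h g(m)$.*

*Proof.* Given an explanation $Q$, let $g$ be the inclusion of $V$. Condition (R1) gives item 1, and gives $m\prec t$ and $x_y\prec^h y$ in each gadget. Condition (R2) at $t$ then gives item 2.

Conversely, add $h$ successive least elements to $Q$. In each gadget, choose $y$ as in item 2, and send $t$, $x_y$ and the path from $x_y$ to witnesses of $g(y)\rhd_h g(m)$. For every other $z\in Y$, send $x_z$ and the inner arguments of its path to the $h$ new elements, in increasing order. Send each primed argument to the same element as its partner. The pullback belongs to $\mathcal K$ and satisfies (R1) and (R2). ∎

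We next isolate a finite source of hardness: requirements that a model can meet one at a time, but not together.

**Definition 7 (Template).** A template consists of a depth $h$, a finite set $Z$ of variables, a set $Z_0\subseteq Z$ of *anchors*, a relation $E\subseteq Z\times Z$, a set $T\subseteq Z\times Z$ of *mandatory tests*, and a set $\Omega\subseteq Z\times Z_0$ of *optional tests*.

A map $g\colon Z\to Q$ *passes* a test $(y,m)$ if $g(y)\rhd_h g(m)$. It is a *placement* if it passes all mandatory tests and $g(a)\prec g(b)$ for all $(a,b)\in E$. For $\mu\colon Z_0\to Q$, put
$$\mathcal S(Q,\mu)=\{S\subseteq\Omega\mid\text{some placement in }Q\text{ extending }\mu\text{ passes every test in }S\}.$$

**Definition 8 (Obstruction).** A template is an obstruction for $\mathcal K$ if:

- **(O1)** for some $Q\in\mathcal K$ and some $\mu$, the family $\mathcal S(Q,\mu)$ contains all subsets of $\Omega$ of size at most one;
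- **(O2)** no placement in any member of $\mathcal K$ passes all of $\Omega$.

**Lemma 2.** *If $\mathcal K$ has an obstruction, then $\mathcal{EX}_4(\mathcal K)$ is NP-hard, even without self-attacks or **out** arguments.*

*Proof.* There are finitely many families of subsets of $\Omega$. Among the pairs $(Q,\mu)$ satisfying (O1), we can therefore fix one for which $\mathcal S=\mathcal S(Q,\mu)$ is maximal under inclusion.

By (O2), there is a minimal set $S\subseteq\Omega$ outside $\mathcal S$. By (O1), it contains two distinct tests $e$ and $f$. All these objects depend only on $\mathcal K$, and are constants of the reduction.

We reduce from the NP-complete problem Set Splitting (Garey and Johnson, 1979). Its input is a family $\mathcal H$ of nonempty subsets of a set $X$. It asks for a red and blue colouring of $X$ in which every member of $\mathcal H$ receives both colours.

Take one copy of $(Z,E)$ for each $R\in\mathcal S$ and one for each $w\in X$. The copies share their anchors and are otherwise disjoint. Their variables are **in** arguments, and their pairs from $E$ are attacks. To *impose* a test $(y,m)$ on a copy, add $G_h(\{y\},m)$ using the arguments of that copy. We impose:

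- all mandatory tests on every copy;
- the tests in $R$ on the copy of $R$;
- the tests in $S\setminus\{e,f\}$ on the copy of each $w\in X$.

Finally, for each $H\in\mathcal H$ and each of the two tests $(y,m)\in\{e,f\}$, add
$$G_h(\{y^w\mid w\in H\},\,m),$$
where $y^w$ is $y$ in the copy of $w$. This is well defined because $m$ is an anchor. There is no self-attack, since the existence of a placement makes $E$ irreflexive.

Suppose that a splitting colouring exists. Place the copy of each $R$ in $Q$ so that it passes $R$. Place the copy of $w$ so that it passes $S\setminus\{f\}$ if $w$ is red, and $S\setminus\{e\}$ if $w$ is blue. Both sets belong to $\mathcal S$ by the minimality of $S$, so all these placements can be chosen to extend $\mu$. By Lemma 1, the instance is positive.

Conversely, suppose that the instance is positive. Lemma 1 gives placements of all the copies in some $Q'\in\mathcal K$, extending a common map $\mu'$ of the anchors. The copies of the sets $R$ show that $\mathcal S\subseteq\mathcal S(Q',\mu')$. Thus $(Q',\mu')$ satisfies (O1), and maximality gives $\mathcal S(Q',\mu')=\mathcal S$.

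It follows that the copy of an element $w$ cannot pass both $e$ and $f$, since it would then pass $S$. Colour $w$ red if its copy passes $e$, and blue otherwise. The final gadgets ensure that each $H$ has a member whose copy passes $e$ and a member whose copy passes $f$. The first is red and the second is blue. ∎

The main step is to show that two long chains always lead to an obstruction, unless the model contains everything.

**Proposition 4.** *If a proper model $\mathcal K$ contains $\mathbf k+\mathbf k$ for every $k$, then $\mathcal{EX}_4(\mathcal K)$ is NP-hard, even without self-attacks or **out** arguments.*

*Proof.* By Lemma 2, it suffices to assume that $\mathcal K$ has no obstruction and deduce that $\mathcal K=\mathsf{All}$. The assumption says:

> $(*)$ Every template satisfying (O1) has a placement, in some member of $\mathcal K$, that passes all its optional tests.

Every preorder is a pullback of a partial order with at least two elements. So fix a partial order $P$ on $\{1,\dots,n\}$, with $n\ge2$, numbered so that $i<_Pj$ implies $i<j$. We prove that $P\in\mathcal K$.

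Call a loopless digraph $D$ *realisable* if some member of $\mathcal K$ has elements $y_v,m_v$, one pair for each vertex $v$ and not necessarily distinct, such that
$$y_v\rhd_n m_v\ \text{ for every vertex }v,\qquad y_v\prec m_w\ \text{ for every arc }(v,w).$$

A *word* is a sequence over $\{1,\dots,n\}$ in which consecutive letters differ. Let $W_j$ be the digraph whose vertices are the words of length $j$, with an arc from $a_1\cdots a_j$ to $a_2\cdots a_{j+1}$ for every word $a_1\cdots a_{j+1}$. Thus $W_1$ is the complete loopless digraph on $n$ vertices.

The proof has three steps. We realise $W_3$ on two chains, pass from $W_3$ to $W_1$, and use $W_1$ to build $P$.

**Step 1: $W_3$ is realisable.** Let $L=n+2$. Take two incomparable chains, each with positions $0,\dots,nL+2$. For distinct letters $a,b$, let $\pi(a,b)$ be

- position $La$ on the first chain, if $a<b$;
- position $L(n+1-a)$ on the second chain, if $a>b$.

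For a word $abc$, let $y_{abc}=\pi(b,c)$, and let $m_{abc}$ be the element just above $\pi(a,b)$. For an arc from $abc$ to $bcd$, the element $m_{bcd}$ is just above $y_{abc}$, as required.

To check that $y_{abc}\rhd_n m_{abc}$, let $x$ lie $n$ positions below $\pi(b,c)$, and let $t$ lie two positions above $\pi(a,b)$. If they are on different chains, then $x\not\prec t$. Otherwise $a<b<c$ or $a>b>c$. In both cases $\pi(b,c)$ is at least $L$ positions above $\pi(a,b)$, so $t\preceq x$ and again $x\not\prec t$.

**Step 2: $W_1$ is realisable.** Let $D$ be a realisable digraph with at least three vertices, and let $r\ne s$ have the same out-neighbours. There is no arc between $r$ and $s$, as it would imply a loop. Let $D'$ be the loopless digraph obtained by merging $s$ into $r$. We claim that $D'$ is realisable.

Consider the following template of depth $n$.

- The variables are $y_v,m_v$ for the vertices $v$ of $D'$.
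- The anchors are the variables $m_v$ with $v\neq r$.
- The relation $E$ consists of the pairs $(y_v,m_w)$ for the arcs $(v,w)$ of $D'$.
- The test $(y_r,m_r)$ is mandatory, and the tests $(y_v,m_v)$ with $v\ne r$ are optional.

Take a realisation $(\hat y_v,\hat m_v)$ of $D$, add a least element $\bot$, and send each anchor $m_v$ to $\hat m_v$. Fix a vertex $v\ne r$ of $D'$. Choose $r'\in\{r,s\}$ so that $(v,r')$ is an arc of $D$, taking $r'=r$ if neither choice gives an arc. Place the remaining variables by
$$y_v\mapsto\hat y_v,\qquad y_r\mapsto\hat y_{r'},\qquad m_r\mapsto\hat m_{r'},\qquad y_u\mapsto\bot\ \text{ for }u\notin\{v,r\}.$$

Arcs leaving $v$ are respected by the choice of $r'$. Arcs leaving $r$ are respected because $r$ and $s$ have the same out-neighbours. All other arcs are respected because $\bot$ is least. This placement passes the mandatory test and the optional test of $v$. Hence (O1) holds, and $(*)$ gives a realisation of $D'$.

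For $j\ge2$, two vertices of $W_j$ that differ only in their first letter have the same out-neighbours. This remains true after other such vertices have been merged. Performing all these merges, one at a time, deletes the first letter of every word. The result is $W_{j-1}$, since every word can be extended to the left. The claim therefore takes us from $W_3$ to $W_2$, and then to $W_1$.

**Step 3: $P\in\mathcal K$.** A realisation of $W_1$ gives, for each $j\le n$, a chain $c_{j,0}\prec\dots\prec c_{j,n}$ and elements $\hat m_j\prec t_j$ such that
$$c_{j,0}\not\prec t_j,\qquad c_{j,n}\prec\hat m_q\ \text{ for all }q\ne j.$$
Add a chain $b_1\prec\dots\prec b_n$ below all existing elements.

Consider a template of depth $1$ with variables $z_1,\dots,z_n$ and anchors $m_1,\dots,m_n$. Its relation $E$ contains $(z_i,z_j)$ for $i<_Pj$, and $(z_j,m_j)$ for all $j$. It has no mandatory tests. Its optional tests are the pairs $(z_i,m_j)$ with $i\not\le_Pj$.

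Send each anchor $m_q$ to $\hat m_q$. To pass a given optional test $(z_i,m_j)$, place
$$z_q\mapsto\begin{cases}b_q&\text{if }q\le_Pj,\\ c_{j,q}&\text{otherwise.}\end{cases}$$
The indices $q\le_Pj$ form a downward closed set, and the numbering extends $P$. So the pairs $(z_q,z_{q'})$ of $E$ are respected. The pairs $(z_q,m_q)$ are respected too, since $q\ne j$ in the second case. Finally, $z_i$ is placed at $c_{j,i}$, and the elements $c_{j,0}$ and $t_j$ witness $c_{j,i}\rhd_1\hat m_j$. Thus (O1) holds.

By $(*)$, some placement $g$ in a member of $\mathcal K$ passes every optional test. If $i<_Pj$, then $g(z_i)\prec g(z_j)$. If $i\not\le_Pj$, then $g(z_i)\not\preceq g(m_j)$. As $g(z_j)\prec g(m_j)$, this gives $g(z_i)\not\preceq g(z_j)$. Hence $P$ is the pullback along $i\mapsto g(z_i)$, and $P\in\mathcal K$. ∎

We now turn to models that omit some $\mathbf k+\mathbf k$. Their members are close to interval orders in the following sense.

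**Definition 9 (Relaxed interval order).** For $h\ge1$, a preorder belongs to $\mathsf{Int}_h$ if there are real functions $\lambda,\rho$ such that, for all $a,b$:

- **(I1)** $a\prec b$ implies $\lambda(a)\le\lambda(b)$ and $\rho(a)\le\rho(b)$;
- **(I2)** $a\not\prec b$ implies $\lambda(b)\le\rho(a)$;
- **(I3)** $a\prec^hb$ implies $\rho(a)<\lambda(b)$.

These conditions pass to pullbacks, and a new least element can be given a point to the left of all other values. So $\mathsf{Int}_h$ is a model, and $\mathsf{Int}_1=\mathsf{Int}$. It is proper, because two incomparable chains $a\prec^hb$ and $c\prec^hd$ would give $\rho(a)<\lambda(b)\le\rho(c)<\lambda(d)\le\rho(a)$.

**Proposition 5.** *$\mathcal{EX}_4(\mathsf{Int}_h)$, for every $h$, and $\mathcal{EX}_4(\mathsf{Semi})$ can be solved in polynomial time.*

*Proof.* We use a standard method for max-closed constraints (Jeavons and Cooper, 1995). Consider integer variables in $\{0,\dots,N\}$ and constraints $z\le\max_j(z_j+c_j)$ with integer constants $c_j$, where an empty maximum is $-\infty$. Start every variable at $N$, and repeatedly lower by one the left side of a violated constraint. The current values remain at least as large as those of any solution. We therefore reach a solution or a negative value, in time polynomial in $N$ and the size of the system.

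Let $n=|\mathcal A|$. We claim that an instance is positive for $\mathsf{Int}_h$ exactly when $B$ is acyclic and there are $\lambda,\rho\colon\mathcal A\to\{0,\dots,2n\}$ such that:

1. $\lambda(a)\le\rho(a)$ for all $a$;
2. $\lambda(a)\le\lambda(b)$ and $\rho(a)\le\rho(b)$ for all $(a,b)\in B$;
3. $\rho(a)<\lambda(b)$ whenever a path of $h$ attacks of $B$ leads from $a$ to $b$;
4. every $u\in U\cup O$ has a candidate $v$ with $(v,u)\notin B^+$ and $\lambda(u)\le\rho(v)$.

These constraints have the required form. Their necessity follows from (R1), (R2) and Definition 9, after replacing the real values by their ranks.

For sufficiency, put $a\prec b$ if $(a,b)\in B^+$ or $\rho(a)<\lambda(b)$. Both kinds of pair satisfy (I1). Hence, if a sequence of such pairs contains one of the second kind, its two ends form a pair of the second kind. It follows that $\prec$ is transitive, and it is irreflexive by item 1 and the acyclicity of $B$.

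The same observation gives (I3) for chains containing a pair of the second kind. Items 2 and 3 give (I3) for all other chains. Condition (I2) holds by construction. The corresponding partial order is thus in $\mathsf{Int}_h$. It satisfies (R1) by construction and (R2) by item 4.

For $\mathsf{Semi}$, we first bound the utilities. Given a semiorder on $\mathcal A$, consider the difference constraints
$$\sigma(a)\le\sigma(b)-(n+1)\ \text{ for }a\prec b,\qquad \sigma(b)\le\sigma(a)+n\ \text{ for }a\not\prec b.$$
Suppose that a simple cycle uses $p$ constraints of the first kind and $q$ of the second. A real representation with threshold $1$ shows that $p=0$ or $p<q$. Since $p\le n$, the weight $qn-p(n+1)$ is nonnegative. Shortest paths therefore give an integer solution in $\{0,\dots,n(n+1)\}$.

It thus suffices to search this range for a utility with threshold $n$. Conditions (R1) and (R2) then have the required form. ∎

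**Proposition 6.** *If a model $\mathcal K$ omits $\mathbf k+\mathbf k$, where $k\ge2$, then $\mathcal K\subseteq\mathsf{Int}_{2k-2}$, and $\mathcal{EX}_4(\mathcal K)$ is P-hard under logspace reductions.*

*Proof.* Let $h=2k-2$ and take a member of $\mathcal K$. The inequalities (I1)–(I3) have a solution unless some cycle of them contains a strict inequality. Suppose there is such a cycle, and let its strict inequalities come from $a_i\prec^hb_i$, with $i$ read cyclically.

Between two consecutive strict inequalities, the cycle has the form
$$\lambda(b_i)\le\dots\le\lambda(b')\le\rho(a')\le\dots\le\rho(a_{i+1}),$$
where $b_i\preceq b'$, $a'\not\prec b'$ and $a'\preceq a_{i+1}$. Hence $a_{i+1}\not\prec b_i$.

Let $c_i$ be the middle element of the chain from $a_i$ to $b_i$. The subchains from $c_i$ to $b_i$ and from $a_{i+1}$ to $c_{i+1}$ have $k$ elements each. As $\mathcal K$ omits $\mathbf k+\mathbf k$, some $u$ in the first is comparable to some $v$ in the second. We cannot have $v\prec u$, which would give $a_{i+1}\prec b_i$. So $u\preceq v$, and $c_i\preceq c_{i+1}$.

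Going round the cycle, all the $c_i$ are tied. But then $a_{i+1}\prec c_{i+1}\preceq c_i\prec b_i$, a contradiction. This proves the inclusion.

For hardness we use the monotone circuit value problem, which is P-complete (Goldschlager, 1977). Create an **in** argument for each gate, including the inputs, and let $o$ be the output gate. Add:

- $G_h(\{a,b\},m)$ for each gate $m=a\vee b$;
- $G_h(\{a\},m)$ and $G_h(\{b\},m)$ for each gate $m=a\wedge b$;
- $G_h(\{o\},m)$ for each false input $m$.

Suppose that $o$ is true. List the true gates in topological order, followed by the false gates in topological order. Every gadget $G_h(Y,m)$ has a member of $Y$ listed before $m$. Map the list to a long chain in descending order, with consecutive gates $h+1$ positions apart. Each gate then escapes all later ones at depth $h$. By Lemma 1, the instance is positive.

Suppose that $o$ is false. Then every false gate $m$ has a gadget $G_h(Y,m)$ in which all members of $Y$ are false. In a member of $\mathsf{Int}_h$, witnesses $x,t$ of $y\rhd_hm$ give
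$$\lambda(m)\le\lambda(t)\le\rho(x)<\lambda(y).$$
So item 2 of Lemma 1 fails at a false gate whose image has the largest value of $\lambda$. The instance is negative. ∎

A model that omits $\mathbf 1+\mathbf 1$ also omits $\mathbf 2+\mathbf 2$. Propositions 3–6 therefore cover every model.

**Theorem 1.** *Every preference model $\mathcal K$ falls into exactly one of the following cases.*

1. *$\mathcal K=\mathsf{All}$. Then $\mathcal{EX}_4(\mathcal K)$ is in NL.*
2. *$\mathcal K$ is proper and contains every $\mathbf k+\mathbf k$. Then $\mathcal{EX}_4(\mathcal K)$ is NP-hard.*
3. *$\mathcal K$ omits some $\mathbf k+\mathbf k$. Then $\mathcal{EX}_4(\mathcal K)$ is P-hard, and $\mathcal K$ is contained in a proper model whose problem is polynomial.*

*In particular, if P ≠ NP, a model is contained in a proper model with polynomial $\mathcal{EX}_4$ if and only if it omits some $\mathbf k+\mathbf k$.*

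Say that a model is *closed under breaking ties* if it is closed under replacing an equivalence class of tied elements by a linear order on them, leaving all other comparisons unchanged.

**Corollary 1.** *Let $\mathcal K$ be a model closed under breaking ties. Then $\mathcal{EX}_4(\mathcal K)$ is polynomial if $\mathcal K$ is $\mathsf{Tot}$ or $\mathsf{All}$, and NP-hard otherwise.*

*Proof.* The polynomial cases are the result of Zaninotto et al. (2026) and Proposition 3. If $\mathcal K\neq\mathsf{Tot}$, some member has two incomparable elements. Keep only these, replace each by $k$ tied copies, and break the ties. This gives $\mathbf k+\mathbf k$, so Proposition 4 applies unless $\mathcal K=\mathsf{All}$. ∎

**Corollary 2.** *$\mathcal{EX}_4$ is NP-complete for $\mathsf{SP}$, and for $\mathsf{Par}_d$ and $\mathsf{Wid}_d$ with any fixed $d\ge2$.*

*Proof.* These models contain every $\mathbf k+\mathbf k$. They are proper, which for $\mathsf{Par}_d$ follows from the existence of orders of arbitrarily large dimension (Dushnik and Miller, 1941). For membership in NP, guess the preorder, together with the $d$ total preorders in the Pareto case. ∎

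## 4 Related and Future Work

The closest work is that of Zaninotto et al. (2026), who posed the decision problem and solved it for total preferences. Their remark that totality makes no practical difference is confirmed for Reductions 2 and 3. For Reductions 1 and 4, allowing incomparability changes the positive instances. The propagation in Proposition 5 is of the same type as their ranking algorithm and as algorithms for AND/OR precedence constraints (Möhring et al., 2004). Mahesar et al. (2024) enumerate preferences that justify an extension. Airiau et al. (2017) infer preferences from observed defeat graphs, whereas we observe only a labelling.

Outside argumentation, related problems have been studied for individual kinds of order. Demuynck (2011) proves NP-completeness results for rationalising choices as Pareto optimal. Habib et al. (2003) study sandwich problems, in which an order must lie between two given relations. They obtain NP-completeness for dimension two, and polynomial algorithms for interval and series-parallel orders. Condition (R2) adds a choice of which attack survives, and with this choice the series-parallel case becomes hard. Proposition 4 also differs in scope, since it covers all proper models with two long chains and needs no description of the model.

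Kompatscher and Pham (2016) classify constraint satisfaction problems over the class of all partial orders as the constraint language varies. We fix the constraints and vary the class of orders. Bodirsky and Guzmán-Pro (2025) use constraint satisfaction to study sandwich problems for classes of graphs.

Several ingredients of our proofs have precedents. The principle that disjunctions become hard when their constituents cannot be satisfied independently appears in Broxvall et al. (2002). The digraphs $W_j$ are the Kautz digraphs, and the merges in Step 2 are the state amalgamations of symbolic dynamics. Passing to line digraphs to simplify a colouring goes back at least to Harner and Entringer (1972). The inclusion in Proposition 6 is close, in statement and in its cycle argument, to a theorem of Dujmović et al. (2012). They show that an order of width $w$ without $\mathbf k+\mathbf k$, for $k\ge2$, extends an interval order of width at most $(2k-3)w$.

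Two questions remain open. First, Theorem 1 does not give the exact complexity of each model in its third case, because tractability need not pass to smaller models. The preorders without $\mathbf 3+\mathbf 3$ are a concrete example to settle. Second, one could ask for a single preference that explains several labellings. Our hardness results carry over to that setting, but the criteria for Reductions 1 and 3 would need a new analysis.

## 5 Conclusions

We have studied how the shape of a reasoner's preferences affects the inverse problem for one complete labelling. The preference model is irrelevant under Reductions 2 and 3. Under Reduction 1, four classical models correspond to four kinds of circuit. Under Reduction 4, every proper model that admits two incomparable chains of every length has an NP-hard problem. If P ≠ NP, an observer who wants a polynomial test for this reduction, and whose model allows ties to be broken freely, must either assume totality or allow all preorders.

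## References

- S. Airiau, E. Bonzon, U. Endriss, N. Maudet and J. Rossit (2017). Rationalisation of profiles of abstract argumentation frameworks: characterisation and complexity. *Journal of Artificial Intelligence Research* 60.
- L. Amgoud and C. Cayrol (2002). Inferring from inconsistency in preference-based argumentation frameworks. *Journal of Automated Reasoning* 29.
- M. Bodirsky and S. Guzmán-Pro (2025). A CSP approach to graph sandwich problems. arXiv:2510.09128.
- M. Broxvall, P. Jonsson and J. Renz (2002). Disjunctions, independence, refinements. *Artificial Intelligence* 140.
- M. Caminada (2006). On the issue of reinstatement in argumentation. *JELIA*.
- T. Demuynck (2011). The computational complexity of rationalizing Pareto optimal choice behavior. KU Leuven, Discussion Paper 11.13.
- V. Dujmović, G. Joret and D. R. Wood (2012). An improved bound for First-Fit on posets without two long incomparable chains. *SIAM Journal on Discrete Mathematics* 26. arXiv:1111.2370.
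- P. M. Dung (1995). On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77.
- B. Dushnik and E. W. Miller (1941). Partially ordered sets. *American Journal of Mathematics* 63.
- M. R. Garey and D. S. Johnson (1979). *Computers and Intractability*. Freeman.
- L. M. Goldschlager (1977). The monotone and planar circuit value problems are log space complete for P. *SIGACT News* 9.
- M. Habib, D. Kelly, E. Lebhar and C. Paul (2003). On poset sandwich problems. LIP Research Report RR-2003-27.
- C. C. Harner and R. C. Entringer (1972). Arc colorings of digraphs. *Journal of Combinatorial Theory, Series B* 13.
- P. Jeavons and M. Cooper (1995). Tractable constraints on ordered domains. *Artificial Intelligence* 79.
- S. Kaci, L. van der Torre and S. Villata (2018). Preference in abstract argumentation. *COMMA*.
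- M. Kompatscher and T. V. Pham (2016). A complexity dichotomy for poset constraint satisfaction. arXiv:1603.00082.
- Q. Mahesar, N. Oren and W. W. Vasconcelos (2024). An extension-based approach for computing and verifying preferences in abstract argumentation. arXiv:2403.17653.
- R. H. Möhring, M. Skutella and F. Stork (2004). Scheduling with AND/OR precedence constraints. *SIAM Journal on Computing* 33.
- A. Zaninotto, B. Yun, N. Oren and S. Vesic (2026). On the existence of an inverse solution for preference-based reductions in argumentation. arXiv:2604.22958.
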